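\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\title{Calibrated Human-AI Teams Through the Lens of the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Nalisnick, Zhang, Qian, and Wang on human-AI teaming. The first says that combining a model's output with a sampled human label loses calibration with respect to the human's partition. The second says that a calibrated rejector is optimal exactly when its partition determines the optimal-deferral set. Both follow from one observation: a calibrated rule must equal an oracle as soon as the oracle is a function of the information on which the rule is calibrated. Each proof is a single paragraph built on the tower property, with no analysis of the combiner's level sets or the rejector's cells. The same arguments give the exact calibration error of the combination and allow ties in delegation.
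\end{abstract}

\section{Introduction}

A human and a model who face the same prediction task often know different things. A team can exploit this by \emph{combining} their predictions \citep{kerrigan} or by \emph{delegating} each case to one of them \citep{madras,mozannar}. Either way, one would like the team to inherit the statistical guarantees of its members.

\citet{nalisnick} studied this question for calibration and obtained a main theorem for each framework. Their Theorem 3.2 shows that, under four conditions, even the Bayes-optimal combination is miscalibrated w.r.t.\ the human's partition. Their Theorem 4.1 characterizes the calibrated rejectors that minimize the team's risk. Their proofs, which are the only ones we know, work locally. One describes a level set of the combiner in terms of the labels mapped into it. The other compares a score with a threshold one cell at a time.

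We avoid the local analysis by starting from an \emph{oracle}, the rule one would use with all the relevant information. For combination, this is the label distribution given the model's output and the human's cell. For delegation, it is the Bayes rejector. It then remains only to ask whether the oracle is measurable w.r.t.\ the information used for calibration. Specifically, we:
\begin{itemize}
\item Prove the combination theorem for an arbitrary combiner from a one-line identity (Theorem \ref{thm:comb}). The identity also evaluates the calibration error (Corollary \ref{cor:error}). The one condition of the theorem that it uses cannot be removed (Proposition \ref{prop:example}).
\item Prove both directions of the delegation theorem at once (Theorem \ref{thm:del}). The argument extends to ties and to features seen only by the human (Corollary \ref{cor:ties}).
\end{itemize}

\section{Background \& Related Work}

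\paragraph{Notation \& Setting}
Let $y\in\{1,\dots,K\}$ be the label, $x$ the observed features, and $z$ any features private to the human. The model outputs a probability vector $f=f(x)$, and the human outputs a label $h$. We write $\PP(y\mid\cdot)$ for the vector of conditional class probabilities. Equalities of random variables, measurability, and inclusions of $\sigma$-algebras are understood up to null sets.

\subsection{Statistical Calibration}
A \emph{grouping function} $\Phi$ is a measurable function of the features, and its level sets are called \emph{cells}. We use the two notions of calibration in \citet{nalisnick}.

\begin{definition}\label{def:cal}\textbf{Pointwise and Generalized Calibration.}
A predictor $g$ is \emph{pointwise calibrated} w.r.t.\ $\Phi$ if $g=\PP(y\mid\Phi)$. It is \emph{calibrated} w.r.t.\ $\Phi$, in the generalized sense, if
\[
g=\PP(y\mid g,\Phi)=\PP(y\mid g).
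\]
\end{definition}

Pointwise calibration implies generalized calibration, so a negative result is stronger when stated for the latter.

\subsection{Frameworks for Human-AI Teaming}

\paragraph{Combining Predictions}
A \emph{combiner} is a probability vector $g=g(h,f)$ that is a measurable function of the two predictions. Examples are the Bayes-optimal combiner $g^*=\PP(y\mid h,f)$ and the confusion-matrix posterior of \citet{kerrigan}.

\paragraph{Delegating Predictions}
A \emph{rejector} is a measurable function $r=r(x)\in\{0,1\}$, where $r=1$ sends the case to the human. Write $m=\max_k f_k$ for the model's confidence and $\eta=\PP(h=y\mid x)$ for the human's accuracy. The risk studied by \citet{nalisnick} is
\begin{equation}\label{eq:risk}
\R(r)=\EE\big[(1-r)(1-m)+r(1-\eta)\big].
\end{equation}
The comparison of $\eta$ with the classifier's confidence goes back to the Bayes deferral rule of \citet{mozannar}.

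\paragraph{Prior Work on Sufficiency and Calibrated Decisions}
The general principles behind our proofs are known. A statistic retains all the label information in the features precisely when the posterior is a function of that statistic; see \citet[Section 32.3]{devroye} and, in the context of calibration, \citet[Section 3.1]{tasche}. Thresholding a calibrated score is optimal among rules based on that score, which \citet[Section 3.1]{perez} prove for a fixed threshold. When the Bayes action is unique, a representation supports an optimal rule exactly when it determines that action; see \citet{sevetlidis}. Our contribution is to reduce the two teaming theorems to these principles. The proofs below derive what they need and invoke none of these results.

\subsection{Assumptions on Human and Model}
Let $U$ be the value of the human's grouping function $\Phi_h$, which may depend on $x$, on $z$, or on both. We identify each cell with the value of $U$ on it. For combination, \citet{nalisnick} take the human's label to be a random draw from a distribution attached to her cell. This means the following, as stated at the start of their Appendix A.

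\begin{assumption}\label{ass:sample}\textbf{Sampled Human Prediction.}
The label $h$ is conditionally independent of $(y,f)$ given $U$.
\end{assumption}

We use the assumption through its standard consequence \citep{dawid}
\begin{equation}\label{eq:oracle}
q\ \triangleq\ \PP(y\mid f,U)\ =\ \PP(y\mid h,f,U).
\end{equation}
To check this, take labels $j,k$ and an event $A\in\sigma(f,U)$. Assumption \ref{ass:sample} and then the definition of $q$ give
\[
\EE\big[(\II[y=k]-q_k)\,\II_A\,\II[h=j]\big]
=\EE\big[(\II[y=k]-q_k)\,\II_A\,\PP(h=j\mid U)\big]=0 .
\]
\citet{nalisnick} also assume that the model and the human's sampling distribution are pointwise calibrated. Neither proof below needs this, and Section \ref{sec:del} does not need Assumption \ref{ass:sample}.

\section{Combination Through the Lens of the Oracle}

Throughout this section, Assumption \ref{ass:sample} is in force and the oracle is the vector $q$ of Equation \ref{eq:oracle}. The human and model may have shared or separate features. For $g=g^*$, the next result is Theorem 3.2 of \citet{nalisnick}. For the confusion-matrix posterior, it is their Proposition 3.4.

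\begin{theorem}\label{thm:comb}\textbf{Combination loses calibration w.r.t.\ $\Phi_h$.}
Let $g=g(h,f)$ be any combiner. Suppose that two cells $S_1,S_2$ of $\Phi_h$, a model output $v$, and a label $y'$ satisfy:
\begin{enumerate}
\item $\PP(h=y'\mid U=S_i)>0$ for $i=1,2$;
\item $\PP(f=v,\ U=S_i)>0$ for $i=1,2$;
\item $\PP(y\mid f=v,\ U=S_1)\ne\PP(y\mid f=v,\ U=S_2)$;
\item $\sigma(f)\subseteq\sigma(g)$.
\end{enumerate}
Then $g$ is not calibrated w.r.t.\ $\Phi_h$.
\end{theorem}

\begin{proof}
By condition 4, $\sigma(f,U)\subseteq\sigma(g,U)\subseteq\sigma(h,f,U)$. Conditioning $y$ on either end of this chain gives $q$ (Equation \ref{eq:oracle}), so the tower property yields
\begin{equation}\label{eq:key}
\PP(y\mid g,U)=\EE[\,q\mid g,U\,]=q .
\end{equation}
Calibration would therefore force $g=q$ almost surely. But the events $E_i=\{h=y',\,f=v,\,U=S_i\}$ have probability $\PP(h=y'\mid U=S_i)\,\PP(f=v,\,U=S_i)>0$, and $g$ takes the same value on both, whereas $q$ takes different values by condition 3.
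\end{proof}

\paragraph{Comparison with the Earlier Proof}
The events $E_i$ and the use of conditional independence come from Appendix A of \citet{nalisnick}. That proof has two stages. It first shows that $U$ is informative about $y$ given $(h,f)$. It then passes to $g^*$ by collecting all labels that $g^*(\cdot,v)$ merges with $y'$, identifying the resulting level set, and repeating the independence and positivity arguments on it. The chain of $\sigma$-algebras removes this passage. Since both ends give the same posterior, we never need to know what the middle term looks like.

\paragraph{Size of the Calibration Error}
Equation \ref{eq:key} holds on the whole sample space and does not use conditions 1--3. It therefore applies even when $f$ and $U$ have no atoms.

\begin{corollary}\label{cor:error}\textbf{Calibration error is distance to the oracle.}
Under condition 4 alone,
\[
\EE\,\big\|g-\PP(y\mid g,U)\big\|_1=\EE\,\|g-q\|_1 ,
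\]
and $g$ is calibrated w.r.t.\ $\Phi_h$ if and only if $g=q$. Under conditions 1--4, this error is at least $\min_i\PP(E_i)\cdot\|q^{(1)}-q^{(2)}\|_1$, where $q^{(i)}=\PP(y\mid f=v,\,U=S_i)$.
\end{corollary}

The proof is in Appendix \ref{app:error}. One might hope to simplify further by discarding condition 4. \citet{nalisnick} explain informally that label information could then cancel across model outputs. A five-point example, given in Appendix \ref{app:example}, confirms this.

\begin{proposition}\label{prop:example}\textbf{Condition 4 cannot be removed.}
There is a team with a pointwise calibrated human and model for which conditions 1--3 hold and $g^*$ is calibrated w.r.t.\ $\Phi_h$.
\end{proposition}

\section{Delegation Through the Lens of the Oracle}\label{sec:del}

For delegation, the oracle is $r^*=\II[\eta>m]$, the indicator of the optimal-deferral set. The deployed rejector replaces $\eta$ by a score $\rho=\rho(x,f)$, so that
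\[
r_\rho=\II[\rho>m].
\]
In \citet{nalisnick}, the score is calibrated on a partition $\tilde\Phi_r$ of the observed features that has been refined by the model's output. Writing $\G=\sigma(\tilde\Phi_r)$, these hypotheses are, as spelled out in their Appendix D,
\begin{equation}\label{eq:score}
\sigma(f)\subseteq\G\subseteq\sigma(x),
\qquad
\rho=\PP(h=y\mid\G)=\EE[\eta\mid\G].
\end{equation}
In particular, $r_\rho$ is $\G$-measurable. The next result is their Theorem 4.1. Its inclusion is read up to null sets, as in their proof, because the risk cannot detect a null set.

\begin{theorem}\label{thm:del}\textbf{Optimality of a calibrated rejector.}
Assume Equation \ref{eq:score} and that $\eta\ne m$ almost surely. Then $r_\rho$ minimizes $\R$ over all rejectors if and only if $\sigma(r^*)\subseteq\G$.
\end{theorem}

\begin{proof}
By Equation \ref{eq:risk}, minimizing $\R(r)$ means maximizing $\EE[r(\eta-m)]$, so in the absence of ties $r^*$ is the unique optimal rejector. For $\G$-measurable $r$, the tower property gives
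\begin{equation}\label{eq:gain}
\EE[r(\eta-m)]=\EE[r(\rho-m)],
\end{equation}
so $r_\rho$ is a best $\G$-measurable rejector. Hence $r_\rho$ is optimal exactly when some $\G$-measurable rejector is optimal, that is, exactly when $r^*$ is $\G$-measurable.
\end{proof}

\paragraph{Comparison with the Earlier Proof}
Appendix D of \citet{nalisnick} derives a formula for the excess risk and shows that the score, threshold, and decision are constant on each cell. It then treats the two implications separately, splitting one of them into cells inside and outside the deferral set. Equation \ref{eq:gain} replaces these steps. It also avoids conditioning on an individual cell, which takes extra care when cells have probability zero, as all of them do when $f$ has no atoms.

\paragraph{Ties and Additional Information}
Let $w$ be either $x$ or $(x,z)$, put $\eta_w=\PP(h=y\mid w)$, and let $\R_w$ be the risk in Equation \ref{eq:risk} with $\eta_w$ in place of $\eta$. For a rejector that depends only on $x$, the tower property gives $\R_w(r)=\R(r)$. Theorem \ref{thm:del} thus contains Corollary 4.2 of \citet{nalisnick}. Our argument also lets the competing rejectors see $z$, and it used the absence of ties only to make the optimum unique.

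\begin{corollary}\label{cor:ties}\textbf{Optimality with ties or hidden features.}
Assume Equation \ref{eq:score}. Then $r_\rho$ minimizes $\R_w$ over all rejectors that are functions of $w$ if and only if some $B\in\G$ satisfies
\[
\{\eta_w>m\}\subseteq B\subseteq\{\eta_w\ge m\}
\]
up to null sets.
\end{corollary}

The proof is in Appendix \ref{app:ties}. In words, the rejector's information must separate the cases where the human is strictly better from those where the model is strictly better.

\section{Discussion, Limitations, Future Work}

The two theorems have the same cause. In combination, condition 4 makes the oracle $q$ a function of $(g,U)$. Calibration then demands $g=q$, which a sampled label cannot deliver under conditions 1--3. In delegation, calibration makes $r_\rho$ the best rule available from $\G$, so it equals the oracle whenever the oracle is available.

\paragraph{Limitations}
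The earlier proofs were already elementary, and we introduce no new probabilistic tool. The gain is that the level-set and cell-by-cell arguments disappear. Our results concern population quantities and say nothing about estimation. We also adopt Equation \ref{eq:risk} as given, which charges the model $1-m$ whether or not this is its true error probability at $x$.

\paragraph{Future Work}
Proposition \ref{prop:example} shows that the Bayes-optimal combiner can be calibrated w.r.t.\ the human's partition without equaling the oracle. It would be useful to characterize the teams for which this happens, and to extend Corollary \ref{cor:error} to combiners that determine $f$ only approximately.

\appendix

\section{Proof of Corollary \ref{cor:error}}\label{app:error}
\begin{proof}
Equation \ref{eq:key} gives the formula for the error and shows that calibration implies $g=q$. Conversely, if $g=q$, then $g=\PP(y\mid g,U)$, and conditioning on $g$ gives $g=\PP(y\mid g)$. For the bound, put $c=g(y',v)$. The events $E_1$ and $E_2$ are disjoint, so the triangle inequality gives
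\[
\EE\|g-q\|_1\ \ge\ \sum_{i=1}^2\PP(E_i)\,\|c-q^{(i)}\|_1\ \ge\ \min_i\PP(E_i)\cdot\|q^{(1)}-q^{(2)}\|_1 . \qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}
\begin{proof}
Let $x$ be uniform on five points: the four pairs $(a,b)\in\{0,1\}^2$ and an extra point $\star$. Set $y=1$ if $a=b$, $y=2$ if $a\ne b$, and $y=3$ at $\star$.

The model's cells are $\{a=0\}$ and $\{a=1\}\cup\{\star\}$, with calibrated outputs $v=(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. The human's cells are $S_1=\{b=0\}$, $S_2=\{b=1\}$, and $\{\star\}$. Being calibrated, she draws uniformly from $\{1,2\}$ on $S_1$ and $S_2$, and reports $3$ at $\star$. Condition 1 holds with $y'=1$. The events $\{f=v,\,U=S_i\}$ are the points $(0,0)$ and $(0,1)$, whose labels differ, so conditions 2 and 3 hold.

Given $h\in\{1,2\}$ and either value of $f$, the point $\star$ is excluded, $a$ is known, and $b$ is uniform. Hence $g^*=(\frac12,\frac12,0)$. Given $h=3$, we have $x=\star$ and $g^*=(0,0,1)$. Thus $g^*=\PP(y\mid U)$, so $g^*$ is even pointwise calibrated w.r.t.\ $\Phi_h$.
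\end{proof}

\section{Proof of Corollary \ref{cor:ties}}\label{app:ties}
\begin{proof}
Minimizing $\R_w(r)$ means maximizing $\EE[r(\eta_w-m)]$. The optimal rejectors are therefore those with $\II[\eta_w>m]\le r\le\II[\eta_w\ge m]$ almost surely. Since $\G\subseteq\sigma(w)$, we have $\EE[\eta_w\mid\G]=\rho$, so Equation \ref{eq:gain} holds with $\eta_w$ in place of $\eta$. Thus $r_\rho$ is a best $\G$-measurable rejector. It is optimal exactly when $\II_B$ is optimal for some $B\in\G$, which is the stated condition.
\end{proof}

\end{document}
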